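# Optimal acceleration of an arbitrary iterative method for large nonlinear systems by recycling its Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any method that evaluates a smooth map and its Jacobian at finitely many points near a nonsingular zero. Two exponents $p$ and $q$ measure how well these points determine the zero and the Jacobian there. We prove that $m$ further function values raise the order to $p+mq$, using one linear combination of the stored Jacobians with coefficients given by a universal formula, and that no deterministic procedure does better. More generally, we find all pairs of orders to which the zero and its Jacobian can be approximated simultaneously after a prescribed sequence of further evaluations. For this, each run of new Jacobians must follow at least two consecutive new function values (one suffices at the start if $2q\le p$). The methods work in every dimension. Optimality holds in the worst case over systems close to the given one, when the dimension exceeds about twice the number of evaluations.

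*Keywords:* Nonlinear systems; Convergence order; Composition of methods; Jacobian approximation; Optimal methods

## 1. Introduction

This paper determines how far a given iterative method for a large nonlinear system can be accelerated by further evaluations. Composition with Newton's method turns order $p$ into $2p$, at the price of a function value and a Jacobian [1]. Cordero, Hueso, Martínez and Torregrosa [2] proposed saving this Jacobian by combining those already computed. For the Midpoint method, which uses $J_F(x)$ and $J_F(y)$, the matrix $2J_F(y)-J_F(x)$ gives their reduced method RNM, of order five. They left the coefficients for other methods to a case-by-case analysis. The same idea gives order six from Jarratt's method [3], and other accelerations appear in [4–6]. These results give the orders of particular formulas, without excluding better uses of the same evaluations.

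In the opposite direction, Woźniakowski [7] showed that interpolatory iterations make the best use of a given set of data. Colbrook [8] proved the Kung–Traub conjecture, and Castro Marín [9] obtained the bound $2^{a+b-1}$ for systems with $a$ function values and $b$ Jacobians. This bound comes from scalar equations and does not depend on the method being accelerated.

We show that, for large systems and a broad class of evaluation schedules, two exponents of the given method decide the answer. In particular, the device of [2] is optimal for every method, once its coefficients are properly chosen.

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be of class $C^\infty$, with $F(\bar x)=0$ and $J_F(\bar x)$ nonsingular. We follow one iteration of a deterministic method $M$ along a sequence of starting points $x^{(0)}\to\bar x$, and put $\varepsilon=\|x^{(0)}-\bar x\|>0$. Limits and the symbols $O$ and $\asymp$ refer to this sequence.

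The method makes at most $N_0$ evaluations: of $F$ on a set $\mathcal X\not\ni\bar x$, and of $J_F$ on a set $\mathcal Y=\{a_1,\dots,a_b\}$. Both sets are nonempty and their points tend to $\bar x$.

**Definition 1.1.** Let $g$ and $h$ range over the real polynomials in $x-\bar x$ of degree at most $2N_0$ with coefficients in $[-1,1]$. Put
$$r=\max\{g(\bar x): g=0\text{ on }\mathcal X,\ \nabla g=0\text{ on }\mathcal Y\},\qquad \kappa=\max\{h(\bar x): h=0\text{ on }\mathcal Y\}.$$
We say that $M$ has *type* $(p,q)$, with $0<q\le p$, if $r\asymp\varepsilon^p$ and $r+\kappa\asymp\varepsilon^q$. The *trivial method*, which evaluates nothing, is given the type $(1,0)$.

For the usual methods $p$ and $q$ are constants. We allow them to vary along the sequence, so that every method above has a type.

**Definition 1.2.** A sequence of systems $\tilde F$, one for each starting point, is *compatible* if:

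- it is bounded in every $C^s$ norm on a fixed ball about $\bar x$;
- $\tilde F=F$ on $\mathcal X$ and $J_{\tilde F}=J_F$ on $\mathcal Y$;
- it has zeros $\tilde x\to\bar x$ with $J_{\tilde F}(\tilde x)^{-1}$ bounded.

For the trivial method we also require $\tilde x-\bar x=O(\varepsilon)$.

As in [7], an order must hold for all compatible systems. This is the case whenever the error constant is locally uniform in the system.

**Definition 1.3.** A *continuation* of $M$ with *schedule* $(k_1,\dots,k_s)$ makes $s$ further groups of evaluations, the $i$th consisting of one function value followed by $k_i\ge0$ Jacobians. It returns a point $z$ and a matrix $A$. Each evaluation point in $D$, and the output, may be any deterministic function of all previous data. The schedule is *reduced* if no two consecutive $k_i$ are positive, and $k_1=0$ unless $2q\le p$.

Thus RNM continues the trivial method with schedule $(2,0)$. Any composition of steps with schedules $(k,0,\dots,0)$, each ending in at least one zero, has a reduced schedule.

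We use the following form of Kergin interpolation.

**Theorem 1.1** (See [10,11]). *Let $w_0,\dots,w_d$ be points of a fixed ball, not necessarily distinct, and let $f$ be of class $C^d$ near their convex hull. There is a polynomial of degree at most $d$ that matches $f$ at every $w_i$, and $\nabla f$ at every repeated point. Its coefficients are bounded by a constant, independent of the points, times the $C^d$ norm of $f$ on the convex hull.*

Section 2 constructs the accelerated methods and Section 3 proves that they are optimal. Section 4 gives the resulting orders in particular cases.

## 2. Description of the methods and convergence analysis

We first extract two estimates from the data of a nontrivial method. Among the polynomial maps in $x-a_1$ of degree at most $2N_0$ that match the data, let $\hat F$ have the least Euclidean norm of coefficients. Let $z$ be its zero nearest to $a_1$. If the output of $M$ already has error $O(r)$, it can serve as $z$. Define
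$$A=\sum_{j=1}^b c_jJ_F(a_j),\qquad\text{where}\quad \sum_{j=1}^b\bigl(1+\langle a_i-z,a_j-z\rangle\bigr)^b c_j=1,\quad i=1,\dots,b.\tag{1}$$
The point $z$ is an interpolatory iterate in the sense of [7], and (1) is an optimal recovery formula in the sense of [12].

**Lemma 2.1.** *For all compatible systems,*
$$z-\tilde x=O(\varepsilon^p),\qquad A-J_{\tilde F}(\tilde x)=O(\varepsilon^q).\tag{2}$$

**Proof.** Suppose that $f$ is bounded in $C^{2N_0}$, vanishes on $\mathcal X$, and has zero gradient on $\mathcal Y$. Interpolating at $\bar x$, at $\mathcal X$, and twice at $\mathcal Y$ gives $f(\bar x)=O(r)$. By Theorem 1.1, $\hat F$ has bounded coefficients. Applying the observation to $\hat F-F$ and $\tilde F-F$ gives $\hat F(\bar x)=O(r)$ and $\tilde F(\bar x)=O(r)$. Both maps have Jacobian $J_F(a_1)$ at $a_1$, so the inverse function theorem places $z$ and $\tilde x$ within $O(r)$ of $\bar x$.

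Give the polynomials of degree at most $b$ the inner product with reproducing kernel $K(u,v)=(1+\langle u-z,v-z\rangle)^b$. Its norm is equivalent to the coefficient norm. The matrix in (1) is the Gram matrix of the independent functions $K(\cdot,a_j)$, so it is nonsingular.

Let $f$ be a bounded polynomial of this space, and $\hat f$ its orthogonal projection on the span of these functions. Then $f-\hat f$ is bounded and vanishes on $\mathcal Y$. Since $K(z,a_j)=1$, we have $\hat f(z)=\sum c_jf(a_j)$. Hence
$$f(z)-\sum c_jf(a_j)=(f-\hat f)(\bar x)+O(r)=O(\kappa+r).$$
Interpolation at $z,a_1,\dots,a_b$ extends this estimate to the entries of $J_{\tilde F}$. $\square$

The effect of one group of evaluations will be described by the sets
$$
\begin{aligned}
\Phi_0(p,q)&=\{(p+q,\ q)\},\\
\Phi_1(p,q)&=\{(2p+q,\ p),\ (2p,\ p+q)\},\\
\Phi_2(p,q)&=\{(4p,\ 2p),\ (2p+2q,\ 2p+q)\},\\
\Phi_k(p,q)&=\{(2kp,\ kp),\ ((2k-2)p,\ (2k-2)p)\},\qquad k\ge3.
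\end{aligned}\tag{3}
$$
A pair is *reachable* if it is obtained from the type of $M$ by successively choosing an element of $\Phi_{k_1},\dots,\Phi_{k_s}$. All pairs that occur satisfy $q\le p$, and those produced by $\Phi_0$ satisfy $2q\le p$. In a reduced schedule, therefore, every group with Jacobians starts from a pair with $2q\le p$.

For the rest of this section, $F$, $J$ and $\bar x$ denote a compatible system, its Jacobian and its zero.

To attain $(2kp,kp)$ we integrate along a polynomial curve that is corrected after each Jacobian. Let $0=t_1<\dots<t_k<1$ be the nodes of the Radau rule on $[0,1]$, which is exact to degree $2k-2$. Put $\pi_j(t)=\prod_{i\le j}(t-t_i)/(1-t_i)$ and $\gamma_0\equiv z$.

For $j=1,\dots,k$, evaluate $J$ at $y_j=\gamma_{j-1}(t_j)$. Let $L_j$ be the matrix polynomial of degree less than $j$ with $L_j(t_i)=J(y_i)$ for $i\le j$, and set
$$A_j=\int_0^1L_j\pi_j'\,dt,\qquad d_j=-A_j^{-1}\Bigl(F(z)+\int_0^1L_j\gamma_{j-1}'\,dt\Bigr),\qquad \gamma_j=\gamma_{j-1}+\pi_jd_j.\tag{4}$$
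Each $A_j$ is a linear combination of Jacobians with constant coefficients. The cases $k=1,2$ are the methods of Newton and Jarratt [13]. For scalar equations, methods of order $2k$ with these numbers of evaluations are due to Brent [14].

**Lemma 2.2.** *If $\delta=\|z-\bar x\|\to0$, then $\gamma_k(1)-\bar x=O(\delta^{2k})$ and $L_k(1)-J(\bar x)=O(\delta^k)$.*

**Proof.** Assume inductively that $d_i=O(\delta^i)$ for $i<j$ and that $e=\bar x-\gamma_{j-1}(1)=O(\delta^j)$. The curve $\Gamma=\gamma_{j-1}+\pi_je$ joins $z$ to $\bar x$, and $\Gamma(t_i)=y_i$ for $i\le j$.

Since $\deg\pi_i=i$, we have $\Gamma^{(l)}=O(\delta^l)$ for $l\ge1$. By the chain rule, the same holds for $F\circ\Gamma$ and $J\circ\Gamma$. In particular $J\circ\Gamma-L_j=O(\delta^j)$ on $[0,1]$. From $F(z)+\int_0^1J(\Gamma)\Gamma'\,dt=0$ we obtain
$$A_j(d_j-e)=\int_0^1(J\circ\Gamma-L_j)\Gamma'\,dt=O(\delta^{j+1}).$$
As $A_j=J(\bar x)+O(\delta)$ and $d_j-e=\gamma_j(1)-\bar x$, the induction continues.

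For $j=k$ the integrand vanishes at the Radau nodes. Its derivative of order $2k-1$ is $(F\circ\Gamma)^{(2k)}=O(\delta^{2k})$, because $\deg(L_k\Gamma')\le2k-2$. The integral is therefore $O(\delta^{2k})$. $\square$

**Theorem 2.1.** *In every dimension, for each reduced schedule and each reachable pair $(p',q')$, there is a continuation such that*
$$z-\tilde x=O(\varepsilon^{p'}),\qquad A-J_{\tilde F}(\tilde x)=O(\varepsilon^{q'})$$
*for all compatible systems. The matrix $A$ is a linear combination of the evaluated Jacobians.*

**Proof.** It suffices to pass from (2) to each pair in (3). Put $w=z-A^{-1}F(z)$. While no Jacobian has been evaluated, so that $q=0$, take $A=0$ and $w=z$. In both cases $w-\bar x=O(\varepsilon^{p+q})$, and the output $(w,A)$ realizes $\Phi_0$.

For $\Phi_1$, let $y=(z+w)/2$ and $v=z-J(y)^{-1}F(z)$, as in Werner's method [15]. We have
$$F(z)=J\bigl(\tfrac12(z+\bar x)\bigr)(z-\bar x)+O(\varepsilon^{3p}),\qquad y-\tfrac12(z+\bar x)=O(\varepsilon^{p+q}).$$
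Hence $(v,J(y))$ has orders $(2p+q,p)$. The output $(z-J(w)^{-1}F(z),J(w))$ has orders $(2p,p+q)$.

For the second pair of $\Phi_2$, evaluate $J(y)$ and $J(v)$. The midpoint rule gives $F(w)=J(y)(w-v)+O(\varepsilon^{3p})$. Therefore
$$w-J(v)^{-1}J(y)(w-v)=\bar x+O(\varepsilon^{2p+2q}+\varepsilon^{3p}).$$
Since $2q\le p$, this point and $J(v)$ have orders $(2p+2q,2p+q)$.

Lemma 2.2 gives $(2kp,kp)$. For the remaining pair, use (4) with $k-1$ Jacobians and evaluate the last one at $\gamma_{k-1}(1)$. $\square$

## 3. Optimality analysis

**Theorem 3.1.** *Let a continuation of $M$ have a reduced schedule with $N$ evaluations, and let $n\ge N_0+2N+3$. There are a reachable pair $(p',q')$, a constant $c>0$ and compatible systems such that, along a subsequence,*
$$\|z-\tilde x\|\ge c\,\varepsilon^{p'}\qquad\text{and}\qquad\|A-J_{\tilde F}(\tilde x)\|\ge c\,\varepsilon^{q'}.$$
*The systems can be taken as $\Psi\circ F$, where the maps $\Psi$ are polynomial, of bounded degree, and in any prescribed neighborhood of the identity.*

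We build $\Psi$ while the continuation runs, adding an orthogonal direction at each evaluation, as in the resisting oracles of Nemirovsky and Yudin [16].

### 3.1. The perturbed systems

An evaluation of $\Psi\circ F$, or of its Jacobian, at $\xi$ is determined by the same evaluation of $\Psi$ at $F(\xi)$. From now on, a *node* is such an image $F(\xi)$. A scalar polynomial is *invisible* if it vanishes at all function nodes used so far and has zero gradient at all Jacobian nodes used so far, including those of $M$.

Let $V$ be the span of the nodes of $M$, with orthonormal coordinates $X_V$, and let $\Psi_0$ be the identity. When the $i$th new node is chosen, take a unit vector $u_i$ orthogonal to $V$, to $u_1,\dots,u_{i-1}$, and to the first $i$ new nodes. Put $X_i=\langle u_i,X\rangle$ and answer with
$$\Psi_i=\Psi_{i-1}-g_iu_i.$$
Here $g_i$ is a polynomial in $X_V,X_1,\dots,X_{i-1}$ that was invisible before the $i$th node, so all previous answers remain valid. Its coefficients are bounded by a small fixed $\eta$, and its degree by $\Delta$. The number $\Delta$, which depends only on $N_0$ and $N$, bounds the degrees of all polynomials written below.

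The system is triangular. Its only zero $X^*$ has $X_i^*=g_i(X^*)$, and its other coordinates vanish. If $f$ involves only coordinates already introduced, its *root value* $f^*=f(X^*)$ is unaffected by later steps. We choose $g_i$ to maximize $g_i^*$ subject to $g_i^*\le\varepsilon^p$, where $p$ comes from the type of $M$.

To avoid repeated extraction of subsequences, we take all limits and bounds along a fixed free ultrafilter. Every real quantity then has a limit in $[-\infty,\infty]$. A polynomial $f$ has *weight* $w$ if $\varepsilon^wf$ has bounded coefficients. Weights add under multiplication, and weight $w$ implies every larger weight. At a given moment we write:

- $\mathbf p\le w$ if some invisible $f$ of weight $w$ has $f^*\not\to0$;
- $\mathbf q\le w$ if some $f$ of weight $w$, vanishing at all Jacobian nodes, has $f^*\not\to0$.

The negations are written $\mathbf p>w$ and $\mathbf q>w$. Two rules will be used repeatedly.

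**(R1)** A polynomial vanishing at all nodes, multiplied by one vanishing at all Jacobian nodes, is invisible.

**(R2)** Suppose that $\mathbf p\le w$ before the $i$th node, with $w\ge p$. The choice of $g_i$ gives $X_i^*\ge c\varepsilon^w$. Thus $X_i/X_i^*$ has weight $w$ and root value one, and it vanishes at all nodes up to and including the $i$th. Afterwards $\mathbf q\le w$ and $\mathbf p\le2w$.

### 3.2. One group of evaluations

Consider a function node followed by Jacobian nodes $y_1,\dots,y_k$. Suppose that before this group $\mathbf p\le p$ and $\mathbf q\le q$, where $(p,q)$ is now the current pair and $2q\le p$. We write $\mathbf p_j,\mathbf q_j$ for the situation after $y_j$, with $j=0$ after the function node.

Let $S$ be the coordinate of weight $p$ given by (R2) at the function node. Let $T$ have weight $q$, vanish at the earlier Jacobian nodes, and satisfy $T^*=1$. The product $ST$ shows that $\mathbf p_0\le p+q$.

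We identify $y_j$ with $(\sigma_j,\tau_j)=(S(y_j),T(y_j))$. In this plane the root is $(1,1)$ and the earlier Jacobian nodes are at the origin. A polynomial in $S,T$ is invisible after $y_j$ if it belongs to the ideal $(S^2,ST)$ and its two partial derivatives vanish at $y_1,\dots,y_j$. Such polynomials are called *bounded* when their coefficients in $S,T$ are bounded.

We call $y_j$:

- *inner* if $\tau_j\to1$;
- *central* if $(\sigma_j,\tau_j)\to(1,1)$;
- *low* if $\tau_j\to0$;
- *far* if $|\sigma_j|\to\infty$.

Put
$$\alpha_j(t)=\frac{t-\sigma_j}{\max(1,|\sigma_j|)},\qquad \beta_j=\frac{T-\tau_j}{\max(1,|\tau_j|)},\qquad\omega_j=\alpha_1\cdots\alpha_j.$$
The limit $\bar\omega_j$ is a nonzero polynomial whose roots are the finite limits of $\sigma_1,\dots,\sigma_j$. Integrals and orthogonality refer to $[0,1]$, and $\mathbb P_d$ denotes the polynomials of degree at most $d$. A *line* through two nodes is an affine function $Z(S,T)$ vanishing at both, with largest coefficient of modulus one.

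We record three elementary facts.

**(F1)** *If $y_j$ is not central and $\mathbf q_{j-1}\le w$, then $\mathbf q_j\le w+p$. If $y_1$ is not central, then $\mathbf q_1\le p$.*

For the first claim, multiply by $\beta_j$, or by $\alpha_j(S)$ if $y_j$ is inner. For the second, use $T\beta_1$, or $(\tau_1S-\sigma_1T)/\max(1,|\sigma_1|)$ if $y_1$ is inner.

**(F2)** *If a line $Z$ passes through an inner, noncentral node and $Z^*\to0$, then $Z\to\pm(1-T)$, and every node on it is inner or far.*

Indeed, comparing its values at that node and at $(1,1)$ shows that the coefficient of $S$ tends to zero.

**(F3)** *If $y_j$ is not far and $\bar\omega_j\perp\mathbb P_{j-2}$, then $\int\bar\omega_{j-1}\ne0$.*

Let $\sigma=\lim\sigma_j$. The polynomial $\bar\omega_{j-1}-\bar\omega_{j-1}(\sigma)$ is divisible by $t-\sigma$, so $\bar\omega_{j-1}(\sigma)\int\bar\omega_{j-1}=\int\bar\omega_{j-1}^2>0$.

The next three lemmas produce invisible polynomials without any separation hypothesis on the nodes.

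**Lemma 3.1.** *Suppose that $e\in\{1,2\}$ of the nodes $y_1,\dots,y_j$ are central. Let $\mu(S,T)$ be bounded, of weight $w$, with $\mu^*\not\to0$, and let it vanish with its gradient at the other nodes among $y_1,\dots,y_j$. Then $\mathbf p_j\le w+(e+1)p$.*

**Proof.** The derivatives of $S^aT^b$ at $(1,1)$ are products of falling factorials in $a$ and $b$. A set of monomials therefore realizes all Taylor polynomials of degree $e$ at $(1,1)$ if no curve of degree $e$ contains its exponent pairs.

For $e=1$ use $S^2,ST,ST^2$. For $e=2$ add $ST^3,S^2T,S^3$: three of the six pairs lie on $a=1$, and the other three are not collinear. These monomials have weight $(e+1)p$. Multiplication by the limit of $\mu$ preserves the spanning property.

On a combination $f$ of these multiples, impose $f=1$ and $\nabla f=0$ at one central node. If there is a second, distinct central node, require also that the difference quotient of $\nabla f$ between the two vanish. In the limit these are independent conditions on the Taylor polynomial, so they have a bounded solution. It is invisible and $f^*\to1$. $\square$

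**Lemma 3.2.** *Suppose that $i\ge1$ of the nodes $y_1,\dots,y_j$ are inner, and let $B$ index those that are low but not far. Let $Q(t)$ be a bounded polynomial with $Q(0)=0$ and $Q'(\sigma_l)=0$ for $l\le j$, $l\notin B$. Then some $f$, invisible after $y_j$, has $f^*=Q(1)+o(1)$ and weight*
$$\max(\deg Q,\ 2j+1-i)\,p.$$
*If $B$ is empty and at most one of these nodes is far, the weight can be taken as $\max(\deg Q,\ j+1)\,p$.*

**Proof.** For $l\notin B$, put $\chi_l=1-T/\tau_l$ if $y_l$ is not low, and $\chi_l=1-S/\sigma_l$ otherwise. The product $\chi=\prod\chi_l^2$ is bounded, and its limit equals one on $T=0$. An inner node makes $\chi^*\to0$.

The function $Q(S)/(S\chi)$ thus has bounded derivatives on the convex hull of the origin and the nodes in $B$. Let $\rho$ be its interpolant from Theorem 1.1, with the origin taken once and each node in $B$ twice. Then $\rho$ is bounded, has degree at most $2|B|$, and
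$$f=Q(S)-S\chi\rho$$
is invisible with the stated root value. In the weight of $S\chi\rho$, each low node contributes $2p$ and each other node contributes $2q\le p$. This proves the first bound, and also the second if no node is low.

In the remaining case, the only low node is the only far node. The line $Z$ through it and an inner node tends to $\pm(1-T)$. Replace the product of their two factors $\chi_l$ by $Z/Z(0,0)$. These two nodes then contribute $2p$ together. $\square$

**Lemma 3.3.** *Let $y_j$ be central. Suppose that just before $y_j$ we have:*

- *$U$ of weight $w$, vanishing at all nodes, with $U^*=1$;*
- *a bounded $h(S,T)$ of weight $w$, vanishing at all Jacobian nodes, with $h^*\not\to0$;*
- *bounded invisible $f_1(S,T),f_2(S,T)$ of weight $2w$, whose limits vanish at $(1,1)$ and have independent gradients there.*

*Then $\mathbf q_j\le w$ or $\mathbf p_j\le2w$.*

**Proof.** Put $\upsilon=U(y_j)$ and $H=h/h(y_j)$, so that $H^*\to1$. The polynomial $(U-\upsilon H)/\max(1,|\upsilon|)$ shows that $\mathbf q_j\le w$ unless $\upsilon\to1$. In that case take
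$$f=U^2-2\upsilon UH+c_1f_1+c_2f_2.$$
Its derivative with respect to $U$ vanishes at $y_j$, and bounded $c_1,c_2$ cancel its derivatives with respect to $S$ and $T$ there. It is invisible and $f^*\to-1$. $\square$

We can now bound the order of the root.

**Lemma 3.4.** *If $k\ge2$, then $\mathbf p_k\le2kp$.*

**Proof.** Suppose not. Some node is inner, since otherwise $ST\prod\beta_l^2$, of weight $(k+\frac32)p\le2kp$, gives a contradiction.

Apply Lemma 3.2 with $j=k$. If $B$ were nonempty, $Q'=\prod_{l\notin B}\alpha_l^2$ would give $\deg Q<2k$ and $Q(1)\not\to0$. So $B$ is empty. Taking $Q'\in\omega_k\mathbb P_{k-1}$ gives $\bar\omega_k\perp\mathbb P_{k-1}$. The $\sigma_l$ therefore tend to the $k$ Gauss nodes in $(0,1)$.

If $y_1$ is not inner, the line $Z$ joining it to an inner node has $Z^*\not\to0$ by (F2). Then $S^2Z^2\prod\alpha_l(S)^2$, with the product over the other $k-2$ nodes, gives a contradiction.

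So $y_1$ is inner. By (F3) and the second part of Lemma 3.2, applied with $j=k-1$ and $Q'=\omega_{k-1}$, we have $\mathbf p_{k-1}\le kp$. Now (R2) gives $\mathbf p_k\le2kp$. $\square$

It remains to show that an improvement in the Jacobian must be paid for in the root.

**Lemma 3.5.** *For $k=1,2$, some $(p',q')\in\Phi_k(p,q)$ satisfies $\mathbf p_k\le p'$ and $\mathbf q_k\le q'$.*

**Proof.** At $y_1$, rule (R2) gives a coordinate $U$ of weight $p+q$, so $\mathbf q_1\le p+q$. If $y_1$ is central, Lemma 3.1 with $\mu=1$ gives $\mathbf p_1\le2p$. Otherwise $\mathbf q_1\le p$ by (F1), and $\mathbf p_1\le2p+q$ by (R1). This settles $k=1$.

For $k=2$ we have $\mathbf p_2\le4p$ by Lemma 3.4, and $\mathbf q_2\le2p+q$ by (R2). Assume that $\mathbf q_2>2p$; we must show that $\mathbf p_2\le2p+2q$.

By (R2), $\mathbf p_1>2p$, so $y_1$ is not central. By (F1), $y_2$ is central. If $y_1$ is not inner, Lemma 3.1 with $\mu=\beta_1^2$ applies.

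If $y_1$ is inner, take $Q'=\alpha_1$, $Q(0)=0$, and
$$f_1=Q(S)-Q'(0)S(1-T/\tau_1)^2.$$
This polynomial is invisible after $y_1$ and has weight $2p$. Hence $f_1^*\to0$, which forces $\sigma_1\to\frac12$. Put $h=\tau_1S-\sigma_1T$ and $f_2=Sh(T-\tau_1)$. The gradients of $f_1,f_2$ at $(1,1)$ tend to $(\frac12,0)$ and $(0,\frac12)$. Lemma 3.3, with $w=p+q\le2p$, finishes the proof. $\square$

**Lemma 3.6.** *If $k\ge3$, then $\mathbf q_k\le kp$ or $\mathbf p_k\le(2k-2)p$.*

**Proof.** Measure weights in units of $p$, so that $T$ has weight $\frac12$. Suppose that $\mathbf q_k>k$ and $\mathbf p_k>2k-2$. Then $\mathbf p_{k-1}>k$ by (R2), and some node $y_c$ is central by (F1).

When $k=3$ we may take $c=3$. Otherwise (F1) would give $\mathbf q_2>2$, and Lemma 3.5 would give $\mathbf p_2\le3$.

*Step 1: at least three nodes are inner.* Let $\mu_0$ be the product of $\beta_l^2$ over the nodes that are not inner. If only $y_c$ is inner, or there are exactly two inner nodes and both are central, Lemma 3.1 with $\mu_0$ gives $\mathbf p_k\le k+1\le2k-2$.

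Suppose that the only other inner node $y_l$ is not central. For $k\ge4$, use $\mu=\mu_0\alpha_l(S)^2$ to obtain $\mathbf p_k\le k+2\le2k-2$.

For $k=3$, let $Z$ join $y_1$ and $y_2$. Lemma 3.1 with $\mu=Z^2$ shows that $Z^*\to0$. By (F2), the node that is not inner is far, and we may rescale $Z$ so that $Z(0,0)=1$ and $Z\to1-T$. With $Q_j'=\omega_j$ and $Q_j(0)=0$, consider
$$Q_2(S)-Q_2'(0)SZ^2,\qquad Q_3(S)-Q_3'(0)SZ^2(1-T/\tau_3)^2.$$
These polynomials have weights $3$ and $4$, and are invisible after $y_2$ and $y_3$ respectively. The first gives $\int\bar\omega_2=0$. As $\deg\bar\omega_2\le1$, it is a multiple of $t-\frac12$. The second then gives $\int(t-\frac12)(t-1)\,dt=0$, whereas this integral is $\frac1{12}$.

*Step 2: orthogonality.* With three inner nodes, Lemma 3.2 applies at weight $2k-2$. If $B$ were nonempty, the choice
$$Q'=\alpha_c\prod_{l\notin B,\ l\ne c}\alpha_l^2$$
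would give $\deg Q\le2k-2$ and $\lim Q(1)<0$. So $B$ is empty, and taking $Q'\in\omega_k\mathbb P_{k-3}$ gives
$$\bar\omega_k\perp\mathbb P_{k-3}.\tag{5}$$
Thus $\bar\omega_k$ has at least $k-2$ roots in $(0,1)$, besides the root $1$. At most one node is far.

There is an inner node among the first $k-2$, so the second part of Lemma 3.2 applies with $j=k-1$ and with $j=k-2$. Since $\mathbf p_{k-1}>k$, it yields
$$\int\bar\omega_{k-1}=0.\tag{6}$$

If $y_k$ is far, then $\bar\omega_{k-1}=\pm\bar\omega_k$. If it is not, (5) and (6) give $\bar\omega_{k-1}\perp\mathbb P_{k-2}$. Then $\sigma_1,\dots,\sigma_{k-1}$ tend to the Gauss nodes, and $c=k$.

In both cases $y_{k-1}$ is not far and $\bar\omega_{k-1}\perp\mathbb P_{k-3}$. By (F3) and Lemma 3.2, $\mathbf p_{k-2}\le k-1$. Rule (R2) at $y_{k-1}$ therefore supplies a coordinate $U$ of weight $k-1$.

*Step 3: the last node.* If $y_k$ is far, $U\alpha_k(S)$ gives $\mathbf q_k\le k$, a contradiction.

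Otherwise $y_k$ is central, and no node is far or low. Put $\psi=\prod_{l<k}(1-T/\tau_l)$, so that $\psi^*\to0$. Let $Z$ join two inner nodes among the first $k-1$. Their limits are distinct, so $Z\to\pm(1-T)$. With $Q'=\omega_{k-1}$ and $Q(0)=0$, define
$$h=\omega_{k-1}(S)-\omega_{k-1}(0)\psi,\qquad f_1=Q(S)-Q'(0)S\psi^2,\qquad f_2=ShZ\prod\alpha_l(S),$$
where the product runs over the other $k-3$ indices less than $k$.

The weights are $k-1$, $k$ and $2k-2$. We have $h^*\to\bar\omega_{k-1}(1)\ne0$, while $f_1^*\to0$ by (6) and $f_2^*\to0$. The limiting gradients of $f_1,f_2$ at $(1,1)$ are nonzero multiples of $(1,0)$ and $(0,1)$. Lemma 3.3 with $w=k-1$ gives the final contradiction. $\square$

### 3.3. Proof of Theorem 3.1

Take extremal polynomials in Definition 1.1 and compose them with the local inverse of $F$. By Theorem 1.1, the results can be replaced by polynomials with bounded coefficients that satisfy the corresponding conditions at the nodes and take the values $r$ and $\kappa$ at zero. Compose these with the orthogonal projection on $V$.

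Since $X_V^*=0$, we initially have $\mathbf p\le p$, and also $\mathbf q\le q$ if $\kappa\ge r$. If $\kappa<r$, then $\varepsilon^q\asymp\varepsilon^p$, and the first coordinate $S$ can serve as $T$. For the trivial method, the constant $1$ gives both initial bounds.

A group without Jacobians takes $(p,q)$ to $(p+q,q)$, by means of $ST$ and $T$. This does not require $2q\le p$. Groups with one or two Jacobians are covered by Lemma 3.5. For $k\ge3$, Lemma 3.4 and (R2) give
$$\mathbf p_k\le2kp,\qquad\mathbf q_k\le(2k-2)p,$$
and Lemma 3.6 selects one of the pairs in $\Phi_k$. At the end, therefore, $\mathbf p\le p'$ and $\mathbf q\le q'$ for a reachable pair.

We may assume that the output $z$ lies in a fixed small ball about $\bar x$, since otherwise replacing it by $\bar x$ reduces its error. Perform one more step of the construction, with $F(z)$ as node. Then $X_{N+1}$ vanishes at $F(z)$, whereas $X_{N+1}^*\ge c\varepsilon^{p'}$. After adjusting $c$, the zero $\tilde x=F^{-1}(X^*)$ satisfies $\|z-\tilde x\|\ge c\varepsilon^{p'}$.

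Finally, let $h$ have weight $q'$, vanish at all Jacobian nodes, and satisfy $h^*=1$. The dimension hypothesis leaves a unit vector $u$ orthogonal to all nodes and all $u_i$. For a small fixed $\eta'$, put
$$\Psi_\pm(X)=\Psi_{N+1}(X)\pm\eta'\varepsilon^{q'}h(X)\langle u,X\rangle u.$$
The two systems $\Psi_\pm\circ F$ are compatible and, by (R1), give the same answers. They have the same zero $\tilde x$, where their Jacobians differ by a quantity $\asymp\varepsilon^{q'}$. At least one of these Jacobians is at distance at least $c\varepsilon^{q'}$ from $A$.

The estimates hold on a set of the ultrafilter, hence along a subsequence. $\square$

## 4. Results for particular methods

Throughout this section the dimension is as in Theorem 3.1, and orders are required for all compatible systems. The schedule $(0,\dots,0)$ is reduced for every type, which answers the question left in [2].

**Corollary 4.1.** *For every nontrivial method of type $(p,q)$, the best order obtainable with $m$ further function values is $p+mq$. It is attained by $m$ steps $z\mapsto z-A^{-1}F(z)$ with the fixed matrix (1). In particular, one function value gives order $2p$ if and only if $\kappa=O(r)$.*

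Thus no weight function, secant correction or change in the new evaluation points can improve on a linear combination of the stored Jacobians.

A product of affine functions shows that $\kappa\ge c\prod_j\|a_j-\bar x\|$. If the $b$ Jacobians are evaluated at distances $\asymp\varepsilon$ from the zero, each further function value therefore gains at most $b$ orders. Method (4) attains this gain.

The Newton, Midpoint and Jarratt methods have types $(2,1)$, $(3,2)$ and $(4,2)$. The upper estimates for $r$ and $\kappa$ follow from the quadrature and interpolation errors used in Section 2. For the lower estimate of $r$, let $t$ be the orthogonal affine coordinate along the segment from $x^{(0)}$ ($t=0$) to $\bar x$ ($t=1$), and let $\theta$ be its value at the second Jacobian node. Then use, respectively,
$$\varepsilon^2t^2,\qquad \varepsilon^3\int_0^ts(s-\theta)\,ds,\qquad \varepsilon^4\int_0^ts(s-\theta)^2\,ds.$$

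Hence RNM is an optimal continuation of the Midpoint method. Applying the last estimate of Lemma 2.1 to affine functions shows that, for this method, the coefficients in (1) tend to the values $-1$ and $2$ found in [2].

**Corollary 4.2.** *Starting from scratch, one function value followed by $k\ge2$ Jacobians can approximate the zero and its Jacobian to orders $(P,Q)$ if and only if*
$$(P,Q)\le(2k,k)\qquad\text{or}\qquad(P,Q)\le(2k-2,2k-2)$$
*componentwise. With $m$ further function values, the best order is $\max\{(m+2)k,\ (m+1)(2k-2)\}$.*

There is no intermediate compromise: any Jacobian order above $k$ costs two full orders in the root. Table 1 lists some of the resulting orders.

**Table 1.** Best order with one function value, then $k$ Jacobians, then $m$ function values.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $m=0$ | 2 | 4 | 6 | 8 | 10 |
| $m=1$ | 3 | 6 | 9 | 12 | 16 |
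| $m=2$ | 4 | 8 | 12 | 18 | 24 |
| $m=3$ | 5 | 10 | 16 | 24 | 32 |

The theorems also show when plain composition wastes information.

(a) For a nontrivial method with $2q\le p$, one further function value followed by one Jacobian gives exactly $2p+q$, whereas Newton's step guarantees $2p$.

(b) After Jarratt's method, the schedule $(2,0,0,0)$ gives exactly $42$, through the pair $(12,10)$. Composing with the best independent method having that schedule guarantees $4\cdot10=40$.

(c) Each repetition of the schedule $(2,0)$ multiplies $p$ by at most six. Hence $s$ iterations with the schedule of RNM have best total order $6^s$, even if they share all their data. The method of [3] attains it.

The restriction on schedules cannot simply be dropped from (3). Jarratt's method followed by a Jacobian at its output has type $(4,4)$. One more function value and one more Jacobian complete a second Jarratt step, giving order $16>2p+q$.

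We make no optimality claim for schedules that are not reduced, or for small dimensions. Only evaluations have been counted, and the system in (1) may require extended precision when the nodes are close together.

## References

[1] J.F. Traub, *Iterative Methods for the Solution of Equations*, Chelsea, New York, 1982.

[2] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, Accelerated methods of order $2p$ for systems of nonlinear equations, J. Comput. Appl. Math. 233 (2010) 2696–2702.

[3] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, A modified Newton–Jarratt's composition, Numer. Algorithms 55 (2010) 87–99.

[4] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, Increasing the convergence order of an iterative method for nonlinear systems, Appl. Math. Lett. 25 (2012) 2369–2374.

[5] M. Grau-Sánchez, J.L. Díaz-Barrero, A technique to composite a modified Newton's method for solving nonlinear equations, arXiv:1106.0996, 2011.

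[6] A. Cordero, J.R. Torregrosa, M.P. Vassileva, New predictor-corrector methods with high efficiency for solving nonlinear systems, J. Appl. Math. 2012 (2012), Article 709843.

[7] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, SIAM J. Numer. Anal. 12 (1975) 121–135.

[8] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

[9] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801, 2026.

[10] P. Kergin, A natural interpolation of $C^K$ functions, J. Approx. Theory 29 (1980) 278–293.

[11] C.A. Micchelli, P. Milman, A formula for Kergin interpolation in $\mathbb R^k$, J. Approx. Theory 29 (1980) 294–296.

[12] M. Golomb, H.F. Weinberger, Optimal approximation and error bounds, in: R.E. Langer (Ed.), *On Numerical Approximation*, University of Wisconsin Press, Madison, 1959, pp. 117–190.

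[13] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.

[14] R.P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, J. Austral. Math. Soc. Ser. B 19 (1975) 1–29.

[15] W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, Numer. Math. 32 (1979) 333–342.

[16] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
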